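# A polynomial-time algorithm for longest paths in bimodal planar digraphs without clockwise cycles

Claude

*Autonomous unpublished manuscript*

**Abstract:** Planar maximum-flow algorithms begin by eliminating clockwise cycles. We show that in a plane digraph without such cycles, longest simple paths can be found and simple paths can be counted in polynomial time, provided that the graph is bimodal (for example, of maximum degree three). Without bimodality, the longest-path problem is NP-hard already at degree four. The algorithms extend to a fixed number of disjoint paths in bimodal digraphs on a fixed orientable surface, if the dual has a bounded number of sink components.

## 1 Introduction

Optimizing over the simple paths of a directed graph is easy when the graph is acyclic, and rarely easy otherwise. In 1979, Plesník [19] proved that the Hamiltonian cycle problem is NP-complete in planar digraphs of maximum degree three. Counting simple paths is #P-complete even in subgraphs of the square grid [18]. The standard exact algorithms for planar graphs take time exponential in $\sqrt n$ [8].

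In 1980, Fortune, Hopcroft, and Wyllie [11] showed how to join a fixed number of terminal pairs by disjoint paths in an acyclic graph. In 1994, Schrijver [20] did the same for planar digraphs. His algorithm finds some solution, and Plesník's theorem is an obstacle to finding a longest one.

In 2001, Johnson, Robertson, Seymour, and Thomas [13] solved the Hamiltonian path problem in digraphs of bounded directed treewidth. In 2015, Kawarabayashi and Kreutzer [14] proved that the obstructions to bounded directed treewidth are the *cylindrical grids*. These consist of concentric cycles, all directed the same way, joined by inward and outward paths.

### 1.1 Graphs without clockwise cycles

Another class of digraphs arose in the study of planar flow. Khuller, Naor, and Klein [15] showed that every planar network has a circulation whose residual graph contains no clockwise cycle. Weihe's maximum-flow algorithm [24] makes three demands on its input:

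1. nodes other than the source $s$ and the sink $t$ have degree three;
2. no cycle is clockwise; and
3. useless arcs have been removed.

Biedl, Brejová, and Vinař [2] observed that no fast way of meeting the third demand was known. Borradaile and Klein [3] obtained their $O(n\log n)$ algorithm by showing that the second demand suffices. Later, Fakcharoenphol, Laekhanukit, and Sukprasert [10] showed that, under the first two demands, the arcs that lie on no simple $s$-to-$t$ path can be found in linear time.

In this line of work, a graph without clockwise cycles is an intermediate object, in which one looks for a leftmost path or for some path through a given arc. We ask how much more the condition gives. Can one find the *best* simple path under arbitrary weights? Can one *count* the simple paths? These questions do not appear to have been considered. The class contains all cylindrical grids, so directed treewidth does not answer them.

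### 1.2 The new results

Weihe's first two demands together make both problems tractable. Neither demand alone makes the longest-path problem tractable, unless P = NP.

From now on, paths and cycles are directed and simple, and $n$ is the number of nodes plus arcs. A node of an embedded digraph is *bimodal* if its entering arcs are consecutive in the cyclic order around it. A graph is bimodal if all its nodes are. Every node of degree at most three is bimodal.

**Theorem 1.1.** *Let $G$ be a bimodal plane digraph with no clockwise cycle, and let $s\ne t$ be nodes, with $t$ on the infinite face. In $O(n\log^2 n)$ time one can find a subgraph $H$ with the following properties.*

1. *The convex hull of the $s$-to-$t$ paths of $G$ is the set of unit $st$-flows in $H$ that send at most one unit through each node.*
2. *The number of $s$-to-$t$ paths of $G$ is the $(t,s)$ cofactor of $I-A$, where $A$ is the adjacency matrix of $H$.*

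*For arbitrary real weights, a minimum-weight $s$-to-$t$ path can be found in $O(n^{3/2}\log n)$ time. For integer weights of polynomial magnitude, it can be found in $O(n\,\mathrm{polylog}\,n)$ expected time.*

Negative cycles are allowed, so this includes longest and Hamiltonian $s$-to-$t$ paths.

Our main theorem allows clockwise cycles, handles, and several paths. Direct each dual arc from the face on the left of the primal arc to the face on its right. A *drain set* is a set $X$ of faces such that every face has a dual path to $X$. A smallest one takes one face from each sink strong component of the dual.

A plane graph has no clockwise cycle exactly when the infinite face alone is a drain set (Lemma 6.1). In a strongly connected plane graph, the faces bounded clockwise, together with the infinite face, form a drain set.

Given distinct nodes $s_1,t_1,\dots,s_p,t_p$, a *linkage* is a set of $p$ node-disjoint paths, the $i$th from $s_i$ to $t_i$.

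**Theorem 1.2.** *Let $G$ be a bimodal digraph embedded on an orientable surface of genus $g$, with a drain set of size $k$ and with $p\geq1$ terminal pairs placed anywhere. In $n^{O(g+k+p)}$ time one can*

1. *find a minimum-weight linkage, if a linkage exists, for arbitrary real weights; and*
2. *count the linkages with exactly $\ell$ arcs, for every $\ell$.*

In particular, for fixed $g$ and $k$, Hamiltonian paths and cycles in such graphs can be found, optimized, and counted in polynomial time. Plesník's theorem shows that the bound on $k$ cannot be dropped. We do not know whether the exponent must grow with $k$. Our last theorem shows that bimodality cannot be dropped either.

**Theorem 1.3.** *Finding a longest $s$-to-$t$ path is NP-hard in unweighted plane digraphs of maximum degree four that have no clockwise cycle and have $t$ on the infinite face.*

The difficulty behind the first two theorems is the usual one: a flow may contain cycles in addition to the desired paths. With positive weights these cycles disappear at the optimum. With arbitrary weights they must be excluded. We show that, once a few crossing numbers are fixed, a single linear function detects them. In outline, the algorithm is as follows.

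> Guess how often the solution crosses each of $O(g+k+p)$ curves. Among the flows with those crossing numbers, minimize the total Euler characteristic of the superlevel sets of the face potential, and break ties by weight.

Several ingredients come from earlier work.

- Enumerating topological types is Schrijver's method [20]. For terminals on one or two faces, shortest linkages have been found by minimum-cost flow [5] and by determinants [6].
- We use face potentials as in [15], the tree–cotree decomposition [9], and integration against the Euler characteristic [23].
- Curves along which the direction of crossing rarely changes underlie the width measure of Chudnovsky and Seymour [4].
- Berger, Carter, and Seymour [1] note that a bimodal plane digraph whose cycles all turn the same way has a weighting that gives every cycle weight one. Lemma 2.1 is a version of that fact with terminals.
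- For degree three, the subgraph computed in [10] is contained in our $H$ and can be used in its place.

Section 2 proves Theorem 1.1. Section 3 states Theorem 3.2 and derives Theorem 1.2 from it, and Section 4 proves Theorem 3.2. Section 5 proves Theorem 1.3. Notation and terminology are collected in Section 6.

## 2 Algorithm for planar graphs

Let $G$, $s$, and $t$ be as in Theorem 1.1, and assume that $t$ is reachable from $s$. Delete the arcs entering $s$, the arcs leaving $t$, and then the nodes not reachable from $s$. The hypotheses still hold.

The *cells* of $G$ are its nodes, arcs, and faces. We assign each cell a *top face*. A face is its own top face. The top face of an arc $a$ is $\mathrm{left}(a)$. A bimodal node has a *top corner*, which lies to the left of every path through the node (Section 6.2), and its top face is the face containing that corner. Define

$$\kappa(f)=\sum_c(-1)^{\dim c},$$

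where the sum is over the cells other than $s$ and $t$ whose top face is $f$. By Euler's formula, $\sum_f\kappa(f)=0$. Hence there are integer arc lengths $\theta$ such that

$$\sum_{\mathrm{left}(a)=f}\theta(a)-\sum_{\mathrm{right}(a)=f}\theta(a)=\kappa(f)\qquad\text{for every face }f. \tag{1}$$

To find them in linear time, set $\theta=0$ outside an undirected spanning tree of the dual, and solve from the leaves inward.

**Planar algorithm:**

1. Find lengths $\theta$ satisfying (1).
2. Compute the distances $d(v)$ from $s$ with respect to $\theta$.
3. Let $H$ consist of all nodes and of the arcs $uv$ with $d(v)=d(u)+\theta(uv)$.

**Lemma 2.1.** *A cycle $C$ has $\theta(C)=0$ if it encloses $s$, and $\theta(C)=1$ otherwise.*

*Proof.* The cycle is counterclockwise, so its inside is on its left. Summing (1) over the enclosed faces shows that $\theta(C)$ is the sum of $\kappa$ over those faces. The cells whose top face is enclosed are exactly the cells of the closed disc bounded by $C$, and their alternating count is one. The cycle contains neither terminal and does not enclose $t$. So the only cell of the disc that $\kappa$ can omit is $s$. □

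**Lemma 2.2.** *All $s$-to-$t$ paths have the same length with respect to $\theta$.*

*Proof.* Let $P$ and $Q$ be distinct $s$-to-$t$ paths. Take the $n$-fold cyclic cover of the sphere branched at $s$ and $t$. The cover is again a sphere. Faces lift homeomorphically, so top corners and equation (1) lift as well.

Fix a lift $\tilde P$ of $P$. It has fewer than $n$ internal nodes, and each lies on at most one of the $n$ lifts of $Q$. So some lift $\tilde Q$ meets $\tilde P$ only at its ends. Let $D$ be the closed disc to the left of $\tilde P$ and to the right of $\tilde Q$.

Summing (1) over the faces in $D$ shows that $\theta(P)-\theta(Q)$ is the sum of $\kappa$ over those faces. This sum counts the cells of $D$ that are not on the closed path $\tilde Q$. It therefore equals $\chi(D)-\chi(\tilde Q)=0$. □

*Proof of Theorem 1.1.* By Lemma 2.1 there is no negative cycle with respect to $\theta$. Single-source distances in a planar graph without negative cycles can be computed in $O(n\log^2n)$ time [16].

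By Lemma 2.2, every $s$-to-$t$ path is a shortest path, so it lies in $H$. Every cycle of $H$ has length zero, so it encloses $s$ but not $t$. Thus *every cycle of $H$ meets every $s$-to-$t$ path*.

The polytope in Part 1 is a flow polytope, so its vertices are integral. An integral point consists of an $s$-to-$t$ path together with cycles disjoint from it. There are no such cycles, and Part 1 follows.

The $(t,s)$ cofactor of $I-A$ expands as $\sum_P\det(I-A_{H-P})$, where $P$ ranges over the $s$-to-$t$ paths and $H-P$ is obtained by deleting the nodes of $P$. Each $H-P$ is acyclic, so each term is one. This proves Part 2.

To optimize, replace each node $v\ne s,t$ by nodes $v^-$ and $v^+$ joined by an edge of weight zero. Replace $s$ by $s^+$, $t$ by $t^-$, and each arc $uv$ of $H$ by an edge $u^+v^-$ of the same weight. By bimodality, this bipartite graph is planar. Its perfect matchings correspond to the integral points above, and hence to the $s$-to-$t$ paths.

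Weighted matching in planar graphs takes $O(n^{3/2}\log n)$ time [17]. Planar minimum-cost flow with polynomially bounded integer data takes $O(n\,\mathrm{polylog}\,n)$ expected time [7]. □

## 3 Algorithm for surfaces

Let $G$ be as in Theorem 1.2, and let $r=g+k+p$.

### 3.1 Preprocessing

For each $i$, add a *marked* arc from $t_i$ to $s_i$, placing its ends in the cyclic orders so that both nodes remain bimodal. Each addition either splits a face, or merges two faces and raises the genus by one.

Let $X$ consist of the unchanged faces of the given drain set and all faces incident to marked arcs. An old dual path can be followed until it ends or enters a changed face, and every changed face is in $X$. So $X$ is a drain set, of size at most $k+2p$.

Next, split each node that has both entering and leaving arcs into two nodes joined by an arc. The first receives the entering arcs and the second the leaving arcs. By bimodality, this changes neither the surface nor the set of faces. All new arcs have weight zero.

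A *system* is a set $F$ of node-disjoint cycles. After the splitting, the incidence vectors $x$ of systems are exactly the $0/1$ circulations. A *solution* is a system that contains every marked arc and has exactly one marked arc on each cycle. Solutions correspond one-to-one with linkages.

### 3.2 Ridges and signatures

Choose a spanning forest $T^*$ of the dual that is directed toward the roots $X$. No marked arc is in $T^*$, since its left face is a root. For a system $F$, the *height* $h_F(f)$ of a face $f$ is the number of arcs of $F$ on the path in $T^*$ from $f$ to its root. It is a linear function of $x$.

Let $K$ be the spanning subgraph of $G$ formed by the arcs not in $T^*$. Each face of $K$ is obtained by gluing the faces of one tree of $T^*$, so it is a disc. Hence $K$ is connected and has $|X|$ faces. The *core* is obtained from $K$ by repeatedly deleting nodes of degree one.

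For any system, the vector

$$b(a)=x(a)-h_F(\mathrm{left}(a))+h_F(\mathrm{right}(a)) \tag{2}$$

is a circulation, because it differs from $x$ by a combination of face boundaries. It vanishes on $T^*$, so it vanishes outside the core. On marked arcs $b=x$. We may therefore assume that all marked arcs are in the core, since otherwise there is no solution.

A *junction* is a node of the core that has degree at least three there or is an end of a marked arc. The junctions divide the core into undirected paths, possibly closed, which we call *ridges*. Each marked arc is a ridge by itself. By Euler's formula the core has $O(r)$ more arcs than nodes, so there are $O(r)$ ridges. Fix a direction in which to list the arcs of each ridge.

For a core arc $e$, the *profile* of $F$ at $e$ is the triple

$$\bigl(h_F(\mathrm{left}(e)),\;x(e),\;h_F(\mathrm{right}(e))\bigr).$$

Let $c_F(e)$ be the sum of its entries.

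**Definition 3.1 (Signature).** A *signature* specifies, for each ridge $e_1,\dots,e_q$, an index $j$ and profiles at $e_1$, $e_j$, $e_q$, and (if $j>1$) $e_{j-1}$. The sums $c(\cdot)$ of these profiles must satisfy

$$c(e_j)\le c(e_1),\qquad c(e_j)\le c(e_q),\qquad c(e_j)<c(e_{j-1})\ \text{ if }j>1.$$

A system *matches* a signature if it has the specified profiles. The signature $\sigma(F)$ takes $j$ on each ridge to be the first index that minimizes $c_F(e_j)$, and records the profiles of $F$.

Heights are $O(n)$, so there are $n^{O(r)}$ signatures. A system may match many of them. The following theorem is proved in Section 4.

**Theorem 3.2.** *For each signature $\sigma$ one can compute in polynomial time an affine function of $x$, called the* defect, *with integer coefficients of polynomial magnitude. It has the following properties on the systems that match $\sigma$.*

1. *The defect is nonnegative.*
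2. *A solution $F$ has defect zero if and only if $\sigma=\sigma(F)$.*
3. *If one system of defect zero is a solution, then all systems of defect zero are solutions.*

### 3.3 Analysis

**Main algorithm:**

1. For each signature $\sigma$, find a matching system $F_\sigma$, if there is one, that has minimum defect and, subject to this, minimum weight.
2. Call $\sigma$ *good* if $F_\sigma$ has defect zero and is a solution.
3. Return the lightest $F_\sigma$ over all good signatures.

**Lemma 3.3.** *Step 1 takes polynomial time per signature.*

*Proof.* The signature determines the circulation $b$ of (2) on one arc of each ridge, and hence on all arcs. If these values do not form a circulation, no system matches. Otherwise, introduce a variable $h(f)$ for each face, and put

$$x(a)=b(a)+h(\mathrm{left}(a))-h(\mathrm{right}(a)).$$

Require that $0\le x\le1$, that $h=0$ on $X$, and that the profiles are as specified.

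Every matching system gives an integral feasible point. Conversely, an integral feasible point gives a $0/1$ circulation. Its height function is $h$, because $b$ vanishes on $T^*$, so it is a matching system.

Each constraint bounds a variable, or a difference of two variables, by an integer. The feasible region is therefore an integral polytope. Minimize the weight plus $1+\sum_a|w(a)|$ times the defect, where $w$ is the weight function. This linear program is the dual of a minimum-cost flow problem, so an integral optimum can be found in strongly polynomial time [22]. □

*Proof of Theorem 1.2.* By Theorem 3.2, the good signatures are exactly the signatures $\sigma(F)$ of solutions $F$. For a good $\sigma$, the matching systems of defect zero are exactly the solutions with $\sigma(F)=\sigma$. These sets partition the solutions, and Part 1 follows.

For Part 2, fix a good $\sigma$. Let $\lambda_1,\dots,\lambda_m$ be the following $O(r)$ linear forms in $x$: the specified profile entries, the linear part of the defect, and the number of original arcs used. Give each arc $a$ the monomial $\prod_i y_i^{\lambda_i(a)}$, and let $A(y)$ be the resulting adjacency matrix. Then

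$$\det(I-A(y))=\sum_{\text{systems }F}(-1)^{\#\text{cycles of }F}\prod_i y_i^{\lambda_i(F)}.$$

This Laurent polynomial has $O(r)$ variables and exponents of polynomial magnitude. It can be computed by interpolation in $n^{O(r)}$ time.

Take the coefficient that corresponds to the profiles of $\sigma$, defect zero, and $\ell$ original arcs. Every system that contributes to it is a solution, and so has $p$ cycles. The coefficient is thus $(-1)^p$ times the number of solutions with signature $\sigma$ and $\ell$ original arcs. Sum over the good signatures. □

## 4 Tight systems

### 4.1 Cutting the surface

Place a *root point* in each face of $X$. For each core arc $e$, draw a curve $\gamma_e$ that crosses $e$ at its midpoint. From the midpoint, one half of $\gamma_e$ follows $T^*$ from $\mathrm{left}(e)$ to a root point. The other half does the same from $\mathrm{right}(e)$.

These curves can be drawn simple and pairwise disjoint except at the root points. Indeed, all the halves that visit a nonroot face leave it through the same arc, so they can be drawn face by face from the leaves of $T^*$ toward the roots. The curves form an embedded dual of the core.

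**Property 4.1.** *As one moves away from the midpoint of $e$ in either direction, $\gamma_e$ crosses arcs only from left to right. The profile of $F$ at $e$ determines the number and directions of the successive crossings of $\gamma_e$ with $F$.*

Fix a signature $\sigma$. Call the arcs $e_1,e_j,e_q$ of each ridge *selected*, and cut the surface along their curves. Each resulting *piece* is a closed disc. Its *sides* are copies of selected curves, and its *tips* are copies of root points. There are two kinds of pieces.

- A *junction piece* is the face of the dual of the core that contains a junction. The midpoint of each side is joined to the junction by half of a core arc.
- A *lens* lies between the curves of two consecutive selected arcs of a ridge, one of which is $e_j$. It has two sides and two tips. The curves of the intermediate arcs run through it from tip to tip, in order.

The graph $G$ divides a piece $\Delta$ into polynomially many cells. The two-dimensional cells are discs, because the union of $G$ and the selected curves is a connected graph containing $G$.

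Let $F$ match $\sigma$. Then $F\cap\Delta$ consists of disjoint simple curves, which we call *strands*. Each strand is closed or has both ends on $\partial\Delta$, so it separates $\Delta$. Hence there is a unique integer function $\psi$ on $\Delta$ such that:

- $\psi$ is zero at a designated tip and is locally constant away from the strands;
- $\psi$ is greater by one on the left of a strand than on its right; and
- on a strand, $\psi$ takes the value from the left.

The function $\psi$ is constant on each cell. Define

$$E_\Delta(F)=\sum_{\text{cells }c\text{ of }\Delta}(-1)^{\dim c}\,\psi(c),\qquad M_\Delta=\max_{\partial\Delta}\psi.$$

By Property 4.1, the sequence of values of $\psi$ around $\partial\Delta$ depends only on $\sigma$, and so does $M_\Delta$. The *defect* of $F$ is

$$\sum_\Delta\bigl(E_\Delta(F)-M_\Delta\bigr).$$

**Lemma 4.2.** *$E_\Delta$ is a linear function of $x$. Its coefficients are integers of polynomial magnitude, computable in polynomial time.*

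*Proof.* On a two-dimensional cell, $\psi$ is the signed sum of $x$ over the arcs crossed by a fixed route in $\Delta$ from the designated tip.

On every other cell, $\psi$ equals its value on an incident two-dimensional cell that can be chosen independently of $F$. For a segment of an arc, or a point where an arc meets $\partial\Delta$, choose the cell on the left. For the rest of $\partial\Delta$, there is only one choice. For a node, choose the cell containing its top corner. This is correct because, if $F$ visits the node, the top corner is on the left of $F$, and otherwise all corners have the same value. □

### 4.2 Superlevel sets

Let $U_i=\{z\in\Delta:\psi(z)\ge i\}$. This is a closed union of cells. Its frontier in $\Delta$ consists of strands that have $U_i$ on their left.

**Definition 4.3 (Tight).** The system $F$ is *tight* in $\Delta$ if every nonempty $U_i$ is connected and meets $\partial\Delta$.

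**Lemma 4.4.** *Every closed strand has its inside on its left.*

*Proof.* A closed strand is a cycle of $G$ in the interior of $\Delta$. The faces inside it contain no root point, so none of them is in $X$. If they were on its right, no dual arc would leave them. This is impossible because $X$ is a drain set. □

**Lemma 4.5.** *$E_\Delta(F)\ge M_\Delta$, with equality if and only if $F$ is tight in $\Delta$.*

*Proof.* Let $\mu=\min_\Delta\psi$. Since $\chi(\Delta)=1$,

$$E_\Delta(F)=\mu+\sum_{i>\mu}\chi(U_i).$$

Each component of $U_i$ is a disc with zero or more holes. A hole would be bounded by a closed strand with its inside on its right, which Lemma 4.4 excludes. So $\chi(U_i)$ is the number of components of $U_i$. It follows that

$$E_\Delta(F)\ \ge\ \max_\Delta\psi\ \ge\ M_\Delta.$$

The first inequality is an equality exactly when every nonempty $U_i$ is connected. The second is an equality exactly when every nonempty $U_i$ meets $\partial\Delta$. □

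**Lemma 4.6 (Pairing).** *If $F$ is tight in $\Delta$, then there is no closed strand, and $\sigma$ determines how the strands pair up the crossings on $\partial\Delta$.*

*Proof.* Let $\alpha$ be a strand, and let $i$ be the value of $\psi$ on it. Just to the right of $\alpha$, the value is $i-1$. Since $U_i$ is connected and contains $\alpha$, it has no point on the right side of $\alpha$.

If $\alpha$ were closed, Lemma 4.4 would confine $U_i$ to the disc bounded by $\alpha$, and $U_i$ would miss $\partial\Delta$. So $\alpha$ has two ends, and the part of $\partial\Delta$ on its right is a maximal interval on which $\psi<i$. Given one end, the sequence of values around $\partial\Delta$ determines $i$, this interval, and the other end. □

**Corollary 4.7.** *Suppose $F$ and $F'$ match $\sigma$ and are tight in every piece. If $F$ is a solution, so is $F'$.*

*Proof.* Identify the crossings of $F$ and $F'$ in order along each selected curve. By Lemma 4.6, the two systems have no closed strands and join these crossings in the same way. Their cycles thus correspond one-to-one, and corresponding cycles cross the same selected curves.

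A marked arc $a$ is selected. Both its faces are in $X$, so $\gamma_a$ crosses no other arc. Hence corresponding cycles contain the same marked arcs. □

### 4.3 Choosing the signature

By Property 4.1, the maximum of $\psi$ on a copy of $\gamma_e$ is attained at its midpoint. In a lens, write $\psi(e)$ for this value. If the tips are $y$ and $z$, counting the crossings between the midpoint and each tip gives

$$2\psi(e)=c_F(e)+\psi(y)+\psi(z). \tag{3}$$

So $\psi(e)$ and $c_F(e)$ order the ridge arcs of a lens in the same way.

**Lemma 4.8 (Existence).** *If $F$ is a solution and $\sigma=\sigma(F)$, then $F$ is tight in every piece.*

*Proof.* Every cycle of $F$ contains a marked arc, so it crosses a selected curve. Thus there are no closed strands, and every component of $U_i$ meets $\partial\Delta$. By Property 4.1, every component then contains the midpoint of a side. It remains to connect the midpoints that lie in $U_i$.

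*Case 1: $\Delta$ is a junction piece.* If a midpoint is in $U_i$, then so is the half-arc leading from it to the junction. So is the junction, because $U_i$ is closed.

*Case 2: $\Delta$ is a lens.* Suppose both midpoints are in $U_i$. One of them belongs to $e_j$, which minimizes $c_F$ on the ridge. By (3), the entire stretch of the ridge between the midpoints is in $U_i$. □

**Lemma 4.9 (Uniqueness).** *If $F$ matches $\sigma$ and is tight in every piece, then $\sigma=\sigma(F)$.*

*Proof.* Consider a ridge with specified index $j$. Take either of its lenses, and let $i=\psi(e_j)$ there. By Definition 3.1 and (3), the midpoints of both sides are in $U_i$. Since $U_i$ is connected, it meets every intermediate curve $\gamma_e$, so $\psi(e)\ge i$. Hence $j$ minimizes $c_F$ on the ridge.

Suppose that $c_F(e_l)=c_F(e_j)$ for some $l<j$. Since $c_F(e_{j-1})>c_F(e_j)$, we have $l<j-1$. In the lens between $e_1$ and $e_j$, the set $U_{i+1}$ contains $e_{j-1}$ but misses both $\gamma_{e_l}$ and $\gamma_{e_j}$. It therefore has a component strictly between these two curves. That component misses $\partial\Delta$, contradicting tightness. □

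Theorem 3.2 now follows. The defect is affine by Lemma 4.2. By Lemma 4.5 it is nonnegative, and it is zero exactly when $F$ is tight in every piece. Lemmas 4.8 and 4.9 give Part 2, and Corollary 4.7 gives Part 3.

## 5 Nodes of degree four

We prove Theorem 1.3 by a reduction from maximum independent set in planar graphs, which is NP-hard [12].

Let $J=(V,E)$ be a planar graph. In polynomial time one can find a *visibility representation* of $J$ [21]. The vertices are disjoint horizontal bars. The edges are internally disjoint vertical segments, each of which joins the bars of its ends and meets no other bar. Call the horizontal lines at integer heights *rows*. Scale the drawing so that the bars lie on even rows, and widen it so that each edge has a thin vertical strip to itself.

A *diamond* consists of a left end and a right end on one row, joined by an *upper route* and a *lower route*. Both routes are directed from the left end to the right end. Two diamonds may share a node in one of two ways.

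- A *link* $(y,y')$ joins a diamond $y$ to a diamond $y'$ in the next row up. It is a node common to the upper route of $y$ and the lower route of $y'$.
- A *pinch* $(y,y')$ joins a diamond $y$ to the next diamond $y'$ on its right. It is a node drawn above the gap between them. It is the last internal node on the upper route of $y$ and the first on the upper route of $y'$.

Replace each bar by a diamond. For each edge $uv$, with $u$ in row $i$ and $v$ in row $l>i$, place the following diamonds in its strip. In the left half, put a diamond $y$ in row $i+1$, linked to $u$. In the right half, put a diamond in each of the rows $i+1,\dots,l-1$, each linked to the next and the last linked to $v$. Add the pinch $(y,y')$, where $y'$ is the lowest diamond of the right half.

Wrap the drawing around a vertical cylinder. Thread the diamonds on a helix that runs along each row from left to right and drops to the next row while passing behind the cylinder. The helix starts at $s$ in the top row and ends at $t$ in the bottom row. Its portions outside the diamonds are arcs, called *connectors*. Designate the face containing the bottom of the cylinder as the infinite face. Then $t$ is on that face, and every node has degree at most four.

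**Lemma 5.1.** *The graph has no clockwise cycle.*

*Proof.* All arcs can be drawn pointing rightward, except for two at each pinch. These two form a directed triangle with the connector beneath them, and each separates that triangle from the inside of a diamond.

From any face, move as follows. Inside a diamond or a triangle, leave through its lower boundary. Elsewhere, move straight down, avoiding nodes. The diamonds visited lie in successively lower rows, so this route reaches the infinite face. It crosses only rightward arcs, each from left to right. The claim follows from Lemma 6.1. □

**Lemma 5.2.** *An $s$-to-$t$ path that uses every connector follows one complete route of each diamond.*

*Proof.* Say that the path *jumps* from $y$ to $y'$ if it enters their shared node on an arc of $y$ and leaves on an arc of $y'$. The path enters each diamond once at its left end and leaves once at its right end. So it jumps into each diamond as often as it jumps out. If there is any jump, the jumps therefore contain a directed cycle on the set of diamonds. Each link or pinch is used at most once in this cycle.

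At a pinch $(y,y')$, a jump from $y'$ to $y$ would close the triangle, because the connector is used. So every jump at a pinch goes from $y$ to $y'$.

The links form a forest with one tree for each vertex of $J$. A cycle of jumps must therefore use a pinch. But each jump at a pinch leads from the tree of a lower bar to the tree of a higher bar, so the cycle cannot close. □

*Proof of Theorem 1.3.* Let $z_y=1$ if the upper route of diamond $y$ is chosen, and $z_y=0$ otherwise. By Lemma 5.2, the $s$-to-$t$ paths that use every connector correspond to the $0/1$ vectors satisfying

$$z_y\le z_{y'}\ \text{ for each link }(y,y'),\qquad z_y+z_{y'}\le1\ \text{ for each pinch }(y,y').$$

The zero vector is one of them. Consider the linear function

$$\Phi(z)=\sum_{v\in V}z_v-(|V|+1)\sum_{\text{links }(y,y')}(z_{y'}-z_y).$$

If some link inequality is strict, then $\Phi(z)<0$. Otherwise $z$ is constant on each tree of links, and the pinch inequalities say exactly that $\{v:z_v=1\}$ is independent in $J$. Thus the maximum of $\Phi$ is the independence number of $J$.

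Write $\Phi(z)=\sum_y\beta_yz_y$, and let $B$ be a sufficiently large integer of polynomial size. Subdivide arcs so that the lower route of each diamond $y$ has length $B$ and its upper route has length $B+\beta_y$. Subdivide each connector so that it is longer than all the routes together. A longest $s$-to-$t$ path then uses every connector, and its length is a known constant plus the independence number of $J$. □

## 6 Notation and terminology

### 6.1 Graphs

Graphs may have parallel arcs, and are connected when directions are ignored. We identify a path, cycle, or system with its incidence vector. A *circulation* is a real vector on the arcs, possibly with negative entries, that is conserved at every node. A *unit $st$-flow* is a nonnegative vector that is conserved at all nodes other than $s$ and $t$ and has net outflow one at $s$. For real weights, running times count arithmetic operations and comparisons.

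### 6.2 Embedded graphs

An embedding is given by a cyclic order of the arc ends at each node. It determines an orientable surface on which every face is an open disc. A *plane* graph is embedded on the sphere, with one face designated as infinite. A cycle in a plane graph *encloses* the side that does not contain the infinite face. It is *clockwise* if that side is on its right, and *counterclockwise* otherwise.

The faces on the two sides of an arc $a$ are $\mathrm{left}(a)$ and $\mathrm{right}(a)$. They may coincide. We use the same name for $a$ and for its dual arc, which goes from $\mathrm{left}(a)$ to $\mathrm{right}(a)$.

A *corner* at a node is the gap between two consecutive arc ends. A bimodal node with both entering and leaving arcs has exactly two corners that lie between an entering arc and a leaving arc. One of them is on the left of every path through the node, and we call it the *top corner*. No path passes through any other bimodal node, and there we choose the top corner arbitrarily.

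For a closed union $U$ of cells, the *Euler characteristic* is $\chi(U)=\sum_{c\subseteq U}(-1)^{\dim c}$. It equals one for a closed disc or a path, and two for the sphere.

**Lemma 6.1.** *A plane graph has no clockwise cycle if and only if every face has a dual path to the infinite face.*

*Proof.* No dual arc leaves the inside of a clockwise cycle. Conversely, suppose the set $Z$ of faces with no dual path to the infinite face is nonempty. Every arc between $Z$ and its complement has $Z$ on its right. These arcs form a circulation, which decomposes into cycles. The winding numbers of these cycles around a face of $Z$ sum to $-1$, so one of the cycles is clockwise. □
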